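# INVEX FORMULATIONS OF POLYTOPES AND DUALITY FOR A NON-DIFFERENTIABLE PROGRAMMING PROBLEM

Claude

*Autonomous unpublished manuscript*

A polytope is to be described by differentiable constraints, with auxiliary variables allowed, so that Kuhn–Tucker multipliers exist at every optimum of every linear objective. The least number of invex constraints which achieve this is characterised, to within one, by a finite linear-algebraic condition. For the perfect matching polytope on $k$ nodes, $O(k^8)$ continuously differentiable invex constraints with a compact feasible set suffice, whereas $2^{\Omega(k)}$ concave or quasi-concave constraints are needed. The Wolfe and Mond–Weir duals of the small system are exact for convex objectives, in the original variables, with a square root term.

## 1. INTRODUCTION

The programming problem

$$
\text{(P)}\qquad \text{Minimise } f(x)+(x^TBx)^{1/2}\quad\text{subject to } g(x)\ge0
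$$

goes back to Mond [14]. Here $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are differentiable and $B$ is symmetric positive semi-definite. Mond proved duality for convex $f$ and concave $g$. Chandra, Craven and Mond [2] admitted quasi-concave constraints, and Mond and Smart [15] used the invexity of Hanson [10]. Zhang and Mond [24] brought these results together by attaching to each partition $I_0,\dots,I_r$ of $\{1,\dots,m\}$ the dual

$$
\begin{aligned}
\text{(GD)}\qquad&\text{Maximise } f(u)-\sum_{i\in I_0}y_ig_i(u)+u^TBw\\
&\text{subject to } \nabla f(u)+Bw=\nabla y^Tg(u),\quad w^TBw\le1,\quad y\ge0,\\
&\qquad\qquad\ \ \sum_{i\in I_\alpha}y_ig_i(u)\le0,\quad \alpha=1,\dots,r.
\end{aligned}
$$

These papers do not measure what is gained in passing from convexity to invexity. A standard source of invex problems is a smooth change of variables in a convex one (see Craven [4]), and the value of much of the subject has been questioned (see Zălinescu [23]).

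The hypotheses of [24] suggest a way to measure the gain. They are imposed on the objective with $(\cdot)^TBw$ added, for all $w$. They therefore concern every linear function of the variables seen by $B$, and when $B$ is singular the other variables are auxiliary. We may then ask how many constraints are needed to describe a given set in the first group of variables.

Write $x=(\xi,z)$, where $\xi=\xi(x)\in\mathbb R^d$, and regard functions of $\xi$ also as functions of $x$. Let $K\subset\mathbb R^d$ be a polytope with non-empty interior. Other polytopes are taken within their affine hulls.

DEFINITION 1: A differentiable $g:\mathbb R^n\to\mathbb R^m$ is a *formulation* of $K$, of *size* $m$, if the set $S=\{x\mid g(x)\ge0\}$ satisfies $\xi(S)=K$. It is *regular* if, whenever $u$ minimises an affine function $\ell(\xi)$ on $S$, there is $y\ge0$ with $y^Tg(u)=0$ and $\nabla y^Tg(u)=\nabla\ell$.

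Regularity says that the set $Z_0$ of [14, 24] is empty at the optima of linear objectives, and it follows from any of the usual constraint qualifications. Without it, the single concave constraint $-\operatorname{dist}(\xi,K)^2\ge0$ would describe $K$.

DEFINITION 2: A formulation is *invex* if for all $x,u\in\mathbb R^n$ there is $\eta=\eta(x,u)$ such that

$$
\xi(\eta)=\xi(x)-\xi(u),\qquad g_i(x)-g_i(u)\le\eta^T\nabla g_i(u),\quad i=1,\dots,m.\tag{1}
$$

Thus the functions $-g_i$ and all linear functions of $\xi$ are invex on the whole space, in Hanson's original sense, with one kernel. This demands more than the sufficiency of the Kuhn–Tucker conditions studied by Martin [13].

For affine $g$, the least size was characterised by Yannakakis [22]. Rothvoß [18] proved that it is $2^{\Omega(k)}$ for the perfect matching polytope on $k$ nodes, and an exponential bound for semidefinite formulations is given in the preprint [16]. On the other hand, Ventura and Eisenbrand [20] described the cone of this polytope at any one vertex by $O(k^3)$ linear inequalities; see also Walter and Weltge [21].

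In this paper, the least size of a regular invex formulation of any polytope is characterised to within one (Theorems 1 and 2). We deduce that the perfect matching polytope has a regular invex formulation of size $O(k^8)$ (Theorem 3), while every regular formulation by quasi-concave functions has size $2^{\Omega(k)}$ (Corollary 1). Invexity therefore gives an exponential saving which no smooth change of variables, and no addition of variables, can reproduce. The functions in Theorem 3 are continuously differentiable and have a compact feasible set, but their formulae are long. Theorem 4 gives analytic functions with formulae of polynomial length and an unbounded feasible set. Submodular and simple polytopes are treated in the last section.

Throughout, $\mathbf 1$ denotes a vector of ones.

## 2. DUALITY

The two propositions of this section are known in substance ([1, 5] and [15, 24] respectively). We give them in the form needed here.

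**PROPOSITION 1.** *A formulation $g$ is invex if and only if, for every affine $\ell(\xi)$ and every $y\ge0$, each stationary point of $\ell-y^Tg$ is a global minimiser.*

**PROOF:** For fixed $x$ and $u$, (1) is a system of linear inequalities in the $z$-component of $\eta$. By Farkas' lemma it is solvable if and only if

$$
y^Tg(x)-y^Tg(u)\le(\xi(x)-\xi(u))^T\nabla_\xi y^Tg(u)
$$

for all $y\ge0$ with $\nabla_zy^Tg(u)=0$. This is the stated condition. ∎

**PROPOSITION 2.** (Weak and Strong Duality) *Let $g$ be a regular invex formulation of $K$. Suppose that $f$ is convex, and that $f(x)$ and $x^TBx$ depend only on $\xi$. Then, for every partition,*

$$
\text{minimum (P)}=\text{maximum (GD)}.
$$

**PROOF:** Let $x$ and $(u,y,w)$ be feasible. The Schwarz inequality, convexity and (1) give

$$
\begin{aligned}
f(x)+(x^TBx)^{1/2}&\ge f(u)+u^TBw+\eta^T(\nabla f(u)+Bw)\\
&\ge f(u)+u^TBw+y^Tg(x)-y^Tg(u)\\
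&\ge f(u)+u^TBw-\sum_{i\in I_0}y_ig_i(u).
\end{aligned}
$$

Since $K$ is compact, (P) has an optimal solution $x_0$. Its objective is a convex function of $\xi$, so it has a subgradient $c$ at $x_0$ such that $x_0$ minimises $c^Tx$ on $S$. Here $c=\nabla f(x_0)+Bw$, with $w^TBw\le1$ and $x_0^TBw=(x_0^TBx_0)^{1/2}$. Regularity supplies $y$ for which $(x_0,y,w)$ is feasible for (GD) and has the same value. ∎

## 3. INVEX FORMULATIONS

Let $\mathcal A$ be the space of affine functions on $\mathbb R^d$.

DEFINITION 3: A *multiplier system* of size $m$ for $K$ assigns to each vertex $v$ a linear subspace $L_v\subseteq\mathcal A\times\mathbb R^m$, in such a way that the cones $\Lambda_v=\{(\ell,y)\in L_v\mid y\ge0\}$ have the following properties.

(M1) The projection of $\Lambda_v$ on $\mathcal A$ is $\{\ell\mid \ell\ge0\text{ on }K,\ \ell(v)=0\}$.

(M2) If $(\ell,y)\in\Lambda_v$ and $\ell$ vanishes at a vertex $v'$, then $(\ell,y)\in\Lambda_{v'}$.

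Condition (M1) concerns one vertex at a time, as in [20, 21]. Condition (M2) requires that a certificate of optimality found at one vertex should serve, unchanged, at every other optimal vertex.

**THEOREM 1.** (Necessity) *If $K$ has a regular invex formulation of size $m$, then it has a multiplier system of size $m$.*

**PROOF:** For each vertex $v$ choose $u_v\in S$ with $\xi(u_v)=v$, and put

$$
L_v=\{(\ell,y)\mid \ell(v)=0,\ \ y^Tg(u_v)=0,\ \ \nabla y^Tg(u_v)=\nabla\ell\}.
$$

We claim that

$$
\Lambda_v=\{(\ell,y)\mid y\ge0,\ \ \ell(v)=0,\ \ \ell\ge y^Tg\text{ on }\mathbb R^n\}.\tag{2}
$$

The inclusion $\subseteq$ follows from Proposition 1. For a pair on the right, $0=\ell(v)\ge y^Tg(u_v)\ge0$, so $u_v$ minimises $\ell-y^Tg$ and the pair lies in $L_v$. Now (M2) follows from (2), and (M1) from (2) and regularity. ∎

**THEOREM 2.** (Sufficiency) *If $K$ has a multiplier system of size $m$, then it has a continuously differentiable regular invex formulation $g$ with at most $m+1$ constraints and at most $m$ auxiliary variables. Moreover:*

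*(i) $g(x)>0$ for some $x$, and every set $\{x\mid g(x)\ge b\}$ is compact;*

*(ii) $g=G\circ\phi$, where the components of $G$ are concave and $\phi$ is a homeomorphism which preserves $\xi$.*

**PROOF:** We construct a concave but non-differentiable $G$, and then remove its corners by a change of variables whose derivative loses rank in exactly the right directions.

*Step 1: generators.* Suppose that some $\Lambda_v$ contains a pair $(0,\bar y)$ with $\bar y\ne0$. By (M2), every $\Lambda_v$ contains it. Delete the coordinates in the support of $\bar y$. Since multiples of $(0,\bar y)$ can be added to any element of $L_v$, the new cones are the projections of the old ones, and they form a smaller multiplier system. We may therefore assume that no such pair exists.

If $(\ell,0)\in L_v$, then $\pm\ell\ge0$ on $K$ and so $\ell=0$. Hence the cones are pointed. Let $(\ell_j,y^j)$, $j=1,\dots,N$, generate the extreme rays of all the $\Lambda_v$, with $\mathbf 1^Ty^j=1$. No $\ell_j$ is zero, and by (M1) the inequalities $\ell_j\ge0$ define $K$.

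Choose $\varepsilon>0$ so that $(d+1)\varepsilon$ is less than every positive value of an $\ell_j$ at a vertex. Append a zero coordinate to each $y^j$, let $y^0$ be the new unit vector, and let $\ell_0$ be the constant $\varepsilon$. Denote by $\Lambda$ the cone generated by $(\ell_j,y^j)$, $j=0,\dots,N$. For $\xi\in K$, let $J(\xi)$ be the set of indices $j\in\{0,\dots,N\}$ which minimise $\ell_j(\xi)$. Then, for arbitrary real $\theta_j$,

$$
(\ell,y)=\sum_{j\in J(\xi)}\theta_j(\ell_j,y^j)\ \text{ and }\ y\ge0\quad\Longrightarrow\quad(\ell,y)\in\Lambda.\tag{3}
$$

To see this, write $\xi$ as a convex combination of vertices in which some vertex $v$ has weight at least $1/(d+1)$. For $j\in J(\xi)\setminus\{0\}$ we have $\ell_j(\xi)\le\varepsilon$, so $\ell_j(v)=0$, and $(\ell_j,y^j)\in\Lambda_v$ by (M2). The sum of the terms with $j\ne0$ thus lies in $L_v$ and has a non-negative $y$-part, so it lies in $\Lambda_v$. If $\theta_0$ occurs, it is the last coordinate of $y$ and is non-negative. This proves (3).

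*Step 2: a concave system.* Let $H=\{s\in\mathbb R^{m+1}\mid\mathbf 1^Ts=0\}$. For $p=(\xi,s)\in\mathbb R^d\times H$ and $t>0$, put

$$
a_j(p)=s^Ty^j-\ell_j(\xi),\qquad \Phi(p,t)=t\log\sum_{j=0}^Ne^{a_j(p)/t},\qquad \Phi(p,0)=\max_ja_j(p).
$$

The function $\Phi$ is jointly convex, and $0\le\partial\Phi/\partial t\le\log(N+1)$. Define

$$
\rho(p)=|s|^4+\sum_j\max\{0,-\ell_j(\xi)\}^4,\qquad h(p)=\Phi(p,\rho(p))+\rho(p),\qquad G(p)=s-h(p)\mathbf 1.
$$

The function $\rho$ is convex and $C^2$, and its zero set is $Z=K\times\{0\}$. Also $|\nabla\rho|=O(\rho^{3/4})$, and $\nabla^2\rho=0$ on $Z$. Hence $h$ is convex, is $C^2$ outside $Z$, and satisfies

$$
\rho\le h-\max_ja_j\le(1+\log(N+1))\rho.\tag{4}
$$

The components of $G$ are concave. Since $\ell_j-(y^j)^TG=h-a_j\ge0$,

$$
\ell\ge y^TG\quad\text{everywhere, for all }(\ell,y)\in\Lambda.\tag{5}
$$

In particular, $G(\xi,s)\ge0$ implies $\xi\in K$. Conversely, for $\xi\in K$ the vector $G(\xi,0)=(\min_j\ell_j(\xi))\mathbf 1$ is non-negative, and it is positive when $\xi$ is interior. As $K$ is bounded, $\rho$ grows like $|p|^4$. Thus $\mathbf 1^TG=-(m+1)h$ tends to $-\infty$ at infinity, and the sets $\{G\ge b\}$ are compact.

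At $p=(\xi,0)\in Z$, (4) shows that

$$
\partial h(p)=\operatorname{conv}\{\nabla a_j\mid j\in J(\xi)\}.\tag{6}
$$

For such $p$, let

$$
T_p=\{q\mid q^T\nabla a_i=q^T\nabla a_j\text{ for all }i,j\in J(\xi)\}.
$$

For $p\notin Z$, let $T_p=\mathbb R^d\times H$.

Each $T_p$ projects onto $\mathbb R^d$. Otherwise some non-zero linear function of $\xi$ alone would be the linear part of $\sum_{j\in J(\xi)}\theta_ja_j$, with $\sum\theta_j=0$. The vector $\sum\theta_jy^j$ would be orthogonal to $H$ and to $\mathbf 1$, hence zero. By (3) and the normalisation of the $y^j$, this gives $\sum\theta_j\ell_j=0$, a contradiction.

*Step 3: the change of variables.* We construct a homeomorphism $\phi$ of $\mathbb R^d\times H$ which preserves $\xi$, is $C^1$, and satisfies

$$
\operatorname{range}\phi'(x)=T_{\phi(x)}\quad\text{for all }x.\tag{7}
$$

For $0\le\delta\le1$, put

$$
W_\delta(p)=\tfrac12|s|^2+\int_\delta^1\Phi(p,\rho(p)+t)\,t^{-1/2}\,dt.
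$$

The integral is convex in $p$. The gradient of $\Phi(p,\rho(p)+t)$ is locally bounded, uniformly in $t$, so $W_\delta$ and $\nabla W_\delta$ are continuous in $(p,\delta)$.

For $z\in H$, let $\phi_\delta(\xi,z)=(\xi,s)$, where $s$ minimises $W_\delta(\xi,s)-z^Ts$. By strong convexity in $s$, this point is unique and is continuous in $(\xi,z,\delta)$. Each $\phi_\delta$ is a homeomorphism, with inverse $(\xi,s)\mapsto(\xi,\nabla_sW_\delta(\xi,s))$. Take $\phi=\phi_0$.

For $\delta>0$, $W_\delta$ is $C^2$, and so $\phi_\delta$ is $C^1$ by the inverse function theorem. With $p=\phi_\delta(x)$, the vector $\phi_\delta'(x)(\dot\xi,\dot z)$ is the solution $q$ of

$$
\text{Minimise }\ \tfrac12q^T\nabla^2W_\delta(p)q-\dot z^T\dot s\quad\text{over }q=(\dot\xi,\dot s),\ \dot s\in H.\tag{8}
$$

We shall show that, for every $x_0$, the derivative $\phi'_\delta(x)$ has a limit with range $T_{\phi(x_0)}$ as $(x,\delta)\to(x_0,0+)$. The existence of these joint limits implies that $\phi_\delta'$ converges locally uniformly. It then follows that $\phi$ is $C^1$ and satisfies (7).

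Put $p_0=\phi(x_0)$, so that $p\to p_0$. If $p_0\notin Z$, the Hessians in (8) converge, their $s$-blocks are at least the identity, and the limit of $\phi'_\delta$ exists and is invertible.

Now let $p_0=(\xi_0,0)\in Z$. Write $\tau=\rho(p)+t$ and $\pi_j=e^{a_j/\tau}/\sum_ie^{a_i/\tau}$. The second derivative of $\Phi(p,\rho(p)+t)$ in the direction $q$ is

$$
\frac1\tau\sum_{i<j}\pi_i\pi_j\Big(q^T(\nabla a_i-\nabla a_j)-\frac{a_i-a_j}{\tau}\,q^T\nabla\rho\Big)^2+\frac{\partial\Phi}{\partial t}\,q^T\nabla^2\rho\,q.
$$

Consequently

$$
q^T\nabla^2W_\delta(p)q=|\dot s|^2+\sum_{i<j}c_{ij}\big(q^T(\nabla a_i-\nabla a_j)\big)^2+q^TRq,\qquad c_{ij}=\int_\delta^1\frac{\pi_i\pi_j}{\tau}\,t^{-1/2}dt,\tag{9}
$$

where $R$ collects the terms containing derivatives of $\rho$. The parts of (9) behave as follows when $(p,\delta)\to(p_0,0+)$.

(a) $R\to0$. Indeed $R=0$ on $Z$. Elsewhere, the bounds $\pi_i\pi_j\le e^{-|a_i-a_j|/\tau}$ and $\int_0^1\tau^{-1}t^{-1/2}dt=O(\rho^{-1/2})$ give, near $p_0$,

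$$
\|R\|=O\big(|\nabla\rho|\rho^{-1/2}+\|\nabla^2\rho\|\big)=O\big(\rho^{1/4}+\|\nabla^2\rho\|\big).
$$

(b) If $i$ or $j$ is outside $J(\xi_0)$, then $c_{ij}$ has a finite limit. Near $p_0$ we have $\pi_i\pi_j\le e^{-c/\tau}$ for some $c>0$, and dominated convergence applies.

(c) If $i,j\in J(\xi_0)$, then $c_{ij}\to\infty$. At $p_0$ the integrand is at least $(N+1)^{-2}t^{-3/2}$, and Fatou's lemma applies.

Thus (9) is the sum of two forms. One converges to a form $q^TQq\ge|\dot s|^2$. The other is a non-negative penalty, with weights tending to infinity, which vanishes exactly on $T_{p_0}$.

By Step 2, the feasible set of (8) meets $T_{p_0}$. Comparison with a point of this intersection shows that the solutions of (8), and their penalties, remain bounded. Every limit point therefore lies in $T_{p_0}$, and the same comparison shows that it solves

$$
\text{Minimise }\ \tfrac12q^TQq-\dot z^T\dot s\quad\text{over }q=(\dot\xi,\dot s)\in T_{p_0},\ \text{ with }\dot\xi\text{ fixed}.
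$$

This problem has a unique solution, so the required limit exists. Every $q\in T_{p_0}$ occurs as a solution, on taking $\dot z$ to be the $s$-component of $Qq$. This proves (7).

*Step 4: verification.* Put $g=G\circ\phi$. By (6) and (7), the set $\phi'(x)^T\partial h(\phi(x))$ is a single vector for every $x$. By the chain rule for generalised gradients [3, Theorem 2.3.10], the locally Lipschitz function $h\circ\phi$ has a one-point generalised gradient everywhere, and so is $C^1$ [3, Section 2.2]. Hence $g$ is a $C^1$ formulation of $K$ satisfying (i) and (ii).

Let $u$ minimise $\ell$ on $S$, where we may take the minimum to be zero. Then $\ell$ vanishes at a vertex, and (M1) gives $y$ with $(\ell,y)\in\Lambda$. By (5), $y^Tg(u)=0$ and $u$ minimises $\ell-y^Tg$. Thus $g$ is regular.

Finally, let $y\ge0$, let $x$ be a stationary point of $\ell-y^Tg$, and put $p=\phi(x)$. If $p\notin Z$, then by (7) it is a stationary point of the convex function $\ell-y^TG$, and hence a global minimiser.

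Suppose that $p=(\xi,0)\in Z$, and take $i\in J(\xi)$. By (6) and (7), the linear part of $\ell-y^Ts+(\mathbf 1^Ty)a_i$ vanishes on $T_p$. After adding a constant to $\ell$, we can therefore write

$$
y^Ts-\ell=\sum_{j\in J(\xi)}\theta_ja_j\ \text{ on }\mathbb R^d\times H,\qquad\sum_{j\in J(\xi)}\theta_j=\mathbf 1^Ty.
$$

It follows that $(\ell,y)=\sum\theta_j(\ell_j,y^j)$. By (3) and (5), $\ell-y^TG\ge0$ everywhere, while its value at $p$ is $\sum\theta_j(h(p)-a_j(p))=0$. So $x$ is a global minimiser, and $g$ is invex by Proposition 1. ∎

## 4. THE MATCHING POLYTOPE

Let $k\ge8$ be even, and let $P_k$ be the convex hull of the perfect matchings of the complete graph on $k$ nodes. Matchings are identified with their incidence vectors. For a set $U$ of nodes, let $U_i$ be $1$ if $i\in U$ and $0$ otherwise. For an edge $a$ oriented from $i$ to $j$, put

$$
\sigma_a(U)=U_i-U_j,\qquad \kappa_\xi(U)=\sum_a\xi_a\sigma_a(U)^2.
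$$

Thus $\kappa_\xi(U)$ is the weight of the cut defined by $U$. By Edmonds' theorem [6], $P_k$ is described within its affine hull by

$$
\xi\ge0,\qquad\kappa_\xi(U)\ge1\quad\text{for all }U\text{ of odd cardinality}.\tag{10}
$$

**THEOREM 3.** (Small Invex Formulation) *The polytope $P_k$ has a continuously differentiable regular invex formulation with $O(k^8)$ constraints and variables, and with properties (i) and (ii) of Theorem 2.*

**PROOF:** We construct a multiplier system. Its multipliers are functionals of the kind introduced by Sherali and Adams [19]. Bipartitions compatible with a matching, which appear below, were used for linear formulations in [7].

Call a function of $U$ *$t$-local* if it depends on at most $t$ of the $U_i$. Let $E$ be a linear functional on the span of the $8$-local functions, and let $\beta$ be a vector indexed by the edges. Let $y$ list the entries of $\beta$ and the values of $E$ on the indicators of the events $U\cap Y=Y'$, where $|Y|=8$ and $Y'\subseteq Y$. Then $y$ has

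$$
m=2^8\binom k8+\binom k2
$$

entries. The condition $y\ge0$ means that $\beta\ge0$ and that $E$ is non-negative on non-negative $8$-local functions. Put

$$
\ell(\xi)=E[\kappa_\xi-1]+\beta^T\xi.\tag{11}
$$

For a perfect matching $M$, let $L_M$ consist of the pairs $(\ell,y)$ so obtained for which

$$
\beta_a=0\ \ (a\in M),\qquad E[\kappa_M\,\omega]=E[\omega]\ \text{ for every $4$-local }\omega.\tag{12}
$$

Fix $(\ell,y)\in\Lambda_M$. Clearly $\ell(M)=0$. Call a perfect matching *exclusive* if $E[\sigma_a^2\sigma_b^2]=0$ for any two distinct edges $a,b$ in it. Taking $\omega=\sigma_a^2$, $a\in M$, in (12) shows that $M$ is exclusive.

Let $M'$ be any perfect matching. The graph $M\cup M'$ is bipartite; let $X$ be one side, and orient all its edges away from $X$. Then

$$
\Sigma:=|U\cap X|-|U\setminus X|=\sum_{a\in M}\sigma_a=\sum_{b\in M'}\sigma_b.
$$

If $\omega$ is $4$-local, the functions $(\max|\omega|)\sigma_a^2\sigma_b^2\pm\sigma_a\sigma_b\omega$ are non-negative and $8$-local. So $E[\sigma_a^2\sigma_b^2]=0$ implies $E[\sigma_a\sigma_b\omega]=0$. On expanding $\Sigma^2$ we obtain, for every $4$-local $\omega$,

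$$
E[\Sigma^2\omega]=E[\kappa_{M''}\,\omega]\quad\text{whenever }M''\in\{M,M'\}\text{ is exclusive}.\tag{13}
$$

In particular, $E[\Sigma^2]=E[\kappa_M]=E[1]$.

Put $\nu_{ab}=\sigma_a^2\sigma_b^2-\sigma_a\sigma_b$. This $4$-local function equals $2$ when $\sigma_a\sigma_b=-1$, and is zero otherwise. By (12), $E[\kappa_{M'}]=E[\kappa_M\kappa_{M'}]$, and so

$$
E[\kappa_{M'}-1]=E[\kappa_M\kappa_{M'}-\Sigma^2]=\sum_{a\in M,\ b\in M'}E[\nu_{ab}]\ge0.\tag{14}
$$

Hence $\ell\ge0$ on $P_k$.

Conversely, an affine function which is non-negative on $P_k$ and vanishes at $M$ is a non-negative combination of the inequalities (10) active at $M$. Each of these arises from $\Lambda_M$: take $\beta$ to be a unit vector and $E=0$, or take $\beta=0$ and $E$ to be evaluation at $U$. This proves (M1).

For (M2), suppose that $\ell(M')=0$. By (11) and (14), $\beta$ vanishes on $M'$, $E[\kappa_{M'}]=E[1]$, and $E[\nu_{ab}]=0$ for all $a\in M$ and $b\in M'$. If two edges cross a cut in opposite directions, any edge crossing that cut is opposite to one of them. Thus

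$$
\sigma_a^2\,\nu_{bb'}\le\nu_{ab}+\nu_{ab'},
$$

an inequality involving at most six nodes. Apply $E$ and sum over $a\in M$. For $b,b'\in M'$, (12) then gives

$$
0\le E[\nu_{bb'}]=E[\kappa_M\nu_{bb'}]\le0.
$$

Summing over $b,b'\in M'$, we find that

$$
E[\kappa_{M'}^2]=E[\Sigma^2]=E[1]=E[\kappa_{M'}].
$$

Since $\kappa_{M'}^2-\kappa_{M'}=\sum_{b\ne b'}\sigma_b^2\sigma_{b'}^2$, the matching $M'$ is exclusive. Now (13) applies to both matchings, and

$$
E[\kappa_{M'}\omega]=E[\Sigma^2\omega]=E[\kappa_M\omega]=E[\omega]
$$

for every $4$-local $\omega$. Hence $(\ell,y)\in\Lambda_{M'}$. The result follows from Theorem 2. ∎

The functions just obtained involve sums over exponentially many extreme rays. If compactness is given up, the same multiplier system yields short formulae.

**THEOREM 4.** (Short Formulae) *The polytope $P_k$ has a regular invex formulation of size $O(k^8)$, with unbounded feasible set, of the form*

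$$
g_i=\gamma_i-(1+e^{\tau})\Gamma.
$$

*Here $\tau$ is one auxiliary variable, and $\gamma_i$, $\Gamma$ are polynomials of bounded degree in $k^{O(1)}$ other variables, with rational coefficients of binary length $k^{O(1)}$.*

**PROOF:** The multiplier system above can be written as

$$
L_M=\{(y^T\lambda,\ y)\mid y^TA(M)=0\}.
$$

Here the vector $\lambda(\xi)$ and the matrix $A(\mu)$ are affine in the edge vectors $\xi$ and $\mu$, and their dimensions and integer coefficients are bounded by $k^{O(1)}$. The columns of $A$ express (12), together with the agreement of the marginals of $y$ on the intersections of the sets $Y$.

Let $q=\binom k2$. Introduce edge vectors $\mu_0,\dots,\mu_q$, a vector $\zeta\in\mathbb R^q$, a scalar $\theta$, and a vector $z$ with one entry for each column of $A$. Let $\chi(t)=3t^2-2t^3$ act on vectors coordinatewise, and define

$$
\begin{aligned}
\hat\xi&=\tfrac1q\chi(\mu_0)+\big(1-\tfrac1q\big)(2-|\zeta|^2)\sum_{j=1}^q\zeta_j^2\chi(\mu_j),\\
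\Delta(\mu)&=\sum_a\mu_a^2(1-\mu_a)^2+\sum_i\Big(\sum_{a\ni i}\mu_a-1\Big)^2,\\
\Psi&=|\xi-\hat\xi|^2+|z|^2+\theta^2+(1-|\zeta|^2)^2+\sum_{j=0}^q\Delta(\mu_j),\\
\gamma&=\lambda(\xi)-(1-\theta)\lambda(\hat\xi)+A(\mu_0)z,\qquad\Gamma=C(\Psi+\Psi^3).
\end{aligned}
$$

The constant $C$ is chosen below. In this proof, $O^*$ hides factors bounded by $2^{k^{O(1)}}$.

Let $(\ell,y)$ generate an extreme ray of some $\Lambda_M$, with $\mathbf 1^Ty=1$ and $\ell=y^T\lambda$. We claim that

$$
y^T\gamma-\ell(\xi)=-(1-\theta)\ell(\hat\xi)+y^TA(\mu_0)z\le O^*(\Psi+\Psi^3).\tag{15}
$$

If $\Psi\ge1/(16k^2)$, then $\theta$ and $z$ are $O^*(\Psi^{1/2})$, while $\zeta$ and the $\mu_j$ are $O^*(\Psi^{1/4})$. The middle expression is then $O^*(\Psi^{9/4})$, which suffices.

If $\Psi<1/(16k^2)$, each $\mu_j$ is coordinatewise within $2\Psi^{1/2}$ of a perfect matching $M_j$, and so $\chi(\mu_j)=M_j+O^*(\Psi)$. The weights $(2-|\zeta|^2)\zeta_j^2$ are non-negative and have sum $1-(1-|\zeta|^2)^2$. Since $|\theta|\le1/2$, the middle expression of (15) is at most

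$$
-\frac{\ell(M_0)}{2q}+y^TA(M_0)z+O^*(\Psi).
$$

If $\ell(M_0)=0$, then $y^TA(M_0)=0$ by (M2). Otherwise Cramer's rule gives $1/\ell(M_0)=O^*(1)$, and

$$
y^TA(M_0)z\le O^*(\Psi^{1/2})\le\frac{\ell(M_0)}{2q}+O^*(\Psi).
$$

This proves (15). For a suitable integer $C=O^*(1)$, it follows that

$$
\ell\ge y^Tg\quad\text{everywhere, for all }M\text{ and all }(\ell,y)\in\Lambda_M.\tag{16}
$$

Thus $g\ge0$ implies $\xi\in P_k$. Conversely, each $\xi\in P_k$ is a convex combination of at most $q$ perfect matchings, one of weight at least $1/q$. It therefore extends to a zero of $\Psi$, at which $g=0$. Regularity follows from (16) as in Step 4 of Theorem 2.

Consider a stationary point of $\ell-y^Tg$, where $y\ge0$. If $y=0$, then $\ell$ is constant. Otherwise the derivative in $\tau$ gives $\Psi=0$, so that $\nabla\Gamma=0$, $\xi=\hat\xi$, and $\mu_0$ is a perfect matching. The derivatives in $z$ and $\theta$ give $y^TA(\mu_0)=0$ and $y^T\lambda(\xi)=0$. The derivative in $\xi$ gives $\ell=y^T\lambda$, up to a constant which we discard. So $\ell-y^Tg$ vanishes at the point, and by (16) the point is a global minimiser. Proposition 1 completes the proof. ∎

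## 5. QUASI-CONCAVE FORMULATIONS

We next show that quasi-concave constraints do no better than linear ones on a family of faces which meet in pairs. The argument uses a form of Mangasarian's observation [12] that the gradient of a convex function is constant on a solution set.

**THEOREM 5.** (Linearisation) *Let $g$ be a regular formulation of $K$ of size $m$, with every $g_i$ quasi-concave. Let $\mathcal F$ be a set of affine functions, non-negative on $K$, any two of which (not necessarily distinct) vanish at a common point of $K$. Then $S$ lies in an intersection of at most $m$ half-spaces on which every member of $\mathcal F$ is non-negative.*

**PROOF:** For $\ell\in\mathcal F$, choose $u_\ell$ in the relative interior of the non-empty convex set $S_\ell=\{x\in S\mid\ell(x)=0\}$. Regularity gives

$$
\ell(x)=\sum_{i\in I(\ell)}y_i\,(x-u_\ell)^T\nabla g_i(u_\ell),\tag{17}
$$

where $y_i>0$, $g_i(u_\ell)=0$ and $\nabla g_i(u_\ell)\ne0$ for $i\in I(\ell)$. For such $i$, quasi-concavity shows that the half-space

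$$
H_{i,\ell}=\{x\mid(x-u_\ell)^T\nabla g_i(u_\ell)\ge0\}
$$

contains $S$. By (17), its boundary contains $S_\ell$.

Let $u\in S_\ell$, and write $u_\ell=\theta u+(1-\theta)u'$ with $u'\in S_\ell$ and $0<\theta<1$. If $q^T\nabla g_i(u)\ge0$, then as $t\to0+$,

$$
g_i(u_\ell+\theta tq)\ge\min\{g_i(u+tq),\ g_i(u')\}\ge-o(t),
$$

and so $q^T\nabla g_i(u_\ell)\ge0$. Hence the non-zero vector $\nabla g_i(u_\ell)$ is a positive multiple of $\nabla g_i(u)$, and

$$
H_{i,\ell}=\{x\mid(x-u)^T\nabla g_i(u)\ge0\}\quad\text{for every }u\in S_\ell.
$$

If $i\in I(\ell)\cap I(\ell')$, we may take $u\in S_\ell\cap S_{\ell'}$ and conclude that $H_{i,\ell}=H_{i,\ell'}$. There is thus at most one half-space for each $i$. By (17), every $\ell\in\mathcal F$ is non-negative on their intersection. ∎

**COROLLARY 1.** (Exponential Separation) *Every regular formulation of $P_k$ by quasi-concave functions has size $2^{\Omega(k)}$, whatever the number of its variables.*

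**PROOF:** Let $U$ and $U'$ be odd sets. They divide the nodes into four parts, of which exactly two are odd: either $U\cap U'$ and the complement of $U\cup U'$, or $U\setminus U'$ and $U'\setminus U$. Join the two odd parts by one edge and match the other nodes within their parts. This perfect matching crosses each of the two cuts exactly once.

Theorem 5 therefore applies to the functions $\kappa_\xi(U)-1$ with $|U|$ odd. On adjoining $\xi\ge0$ we obtain, by (10), a linear formulation of $P_k$ with at most $m+\binom k2$ inequalities. By Rothvoß' theorem [18], every such formulation has $2^{\Omega(k)}$ inequalities. ∎

Regularity is unchanged by a diffeomorphism which preserves $\xi$. So, for large $k$, no such diffeomorphism makes the constraints of Theorem 3 all quasi-concave, although a homeomorphism which preserves $\xi$ makes them all concave.

## 6. FURTHER SPECIAL CASES

Let $F$ be a submodular function on the subsets of $V=\{1,\dots,k\}$, where $k\ge3$ and $F(\emptyset)=0$. Its base polytope is defined by $\sum_{i\in U}\xi_i\le F(U)$ for all $U$, with equality for $U=V$. Up to affine equivalence these polytopes include all matroid polytopes, some of which have only exponential linear formulations [17].

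**COROLLARY 2.** *Every base polytope has a regular invex formulation of size $O(k^3)$, with the properties stated in Theorem 2.*

**PROOF:** At a vertex $v$, write $i\preceq_vj$ if every tight set containing $j$ contains $i$. The tight sets are exactly the down-sets of this preorder, and the cone of feasible directions is generated by the vectors $e_j-e_i$ with $i\preceq_vj$ (see [9]).

Use functionals $E$ as in Theorem 3, now on the span of the $3$-local functions and without $\beta$. Let $L_v$ be given by

$$
\ell(\xi)=\sum_iE[U_i](v_i-\xi_i),\qquad E[U_j(1-U_i)]=0\quad\text{whenever }i\preceq_vj.
$$

Let $(\ell,y)\in\Lambda_v$. For a vertex $v'$, write $v'-v=\sum t_{ij}(e_j-e_i)$, with $t_{ij}\ge0$ and $i\preceq_vj$. Then

$$
\ell(v')=\sum t_{ij}E[U_i(1-U_j)]\ge0.
$$

Evaluation at the tight sets gives all the active inequalities, so (M1) holds.

Suppose that $\ell(v')=0$, and write $i\preceq j$ when $E[U_j(1-U_i)]=0$. This is a preorder, because $U_l(1-U_i)\le U_l(1-U_j)+U_j(1-U_i)$. It extends $\preceq_v$, and holds in both directions when $t_{ij}>0$. Each set $\{i\mid i\preceq j\}$ is therefore tight at $v$, and the entries of $v'-v$ sum to zero on it. So it is tight at $v'$. Hence $\preceq$ extends $\preceq_{v'}$. Since $\ell(v')=0$, replacing $v$ by $v'$ leaves the formula for $\ell$ unchanged. This proves (M2), and Theorem 2 applies. ∎

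For a simple polytope, in which each vertex lies on exactly $d$ facets, the problem becomes one about superimposed codes in the sense of Kautz and Singleton [11].

**THEOREM 6.** (Simple Polytopes) *A simple polytope has a multiplier system of size $m$ if and only if its facets $F$ can be given sets $A_F\subseteq\{1,\dots,m\}$ so that, at each vertex, none of the $d$ sets present lies in the union of the others.*

**PROOF:** Let $\ell_F\ge0$ be the inequality of the facet $F$. Given the sets, let $y^F$ be the indicator vector of $A_F$, and let $L_v$ be spanned by the pairs $(\ell_F,y^F)$ with $v\in F$. Each of these pairs has a coordinate to itself, so $\Lambda_v$ is the cone which they generate. Both (M1) and (M2) follow.

Conversely, (M1) and (M2) give for each $F$ a vector $y^F$ such that $(\ell_F,y^F)\in\Lambda_v$ at every vertex $v$ of $F$. Let $A_F$ be its support. Suppose that $A_F$ lies in the union of the sets $A_{F'}$ of the other facets through $v$. Then, for small $t>0$,

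$$
\sum_{F'}(\ell_{F'},y^{F'})-t(\ell_F,y^F)\in\Lambda_v.
$$

Its first component is negative inside the edge $\bigcap F'$, contrary to (M1). ∎

**COROLLARY 3.** *For each $N\ge5$ there is a simple polytope in $\mathbb R^4$ with $N$ facets for which the least size of a regular invex formulation is $\Theta(\log N)$, while every regular formulation by quasi-concave functions has size at least $2\sqrt N-3$.*

**PROOF:** The polar of a cyclic $4$-polytope with $N$ vertices is simple, and any two of its facets meet. Perturb it slightly, so that its inequalities $c_F^T\xi\le1$ have $4N$ algebraically independent coefficients.

The sets $A_F$ of Theorem 6 must be distinct, so $m\ge\log_2N$. For the upper bound, put each element into each $A_F$ independently with probability $1/4$. The condition fails at a given vertex and facet with probability $(1-27/256)^m$, and there are at most $N^4$ such pairs. Hence $m=O(\log N)$ suffices, and Theorems 1 and 2 give the first assertion.

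By Theorem 5, a regular quasi-concave formulation of size $m$ yields a linear formulation $A\xi+A'z\le b$ with at most $m$ rows. We may assume that $A'$ has at most $m$ columns. We now count parameters, as in [8]. Elimination of $z$ shows that the coordinates of every $c_F$ lie in the field generated by the entries of $A$, $A'$ and $b$. Hence $m(m+5)\ge4N$, which gives the second assertion. ∎

Note that in Corollary 3 the cone at each vertex is defined by four inequalities. The logarithmic lower bound is thus due entirely to (M2), and small descriptions of the vertex cones do not by themselves bound the size of an invex formulation.

We do not know whether the functions of Theorem 2 can be taken twice differentiable, or whether the compactness of Theorem 3 and the short formulae of Theorem 4 can be obtained together. No claim is made here about the running time of algorithms on these formulations.
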